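# Latent LiNGAM Models on Unknown Measurement Scales: A Rank–Based Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear non-Gaussian causal models with latent variables when each observed variable is recorded through an unknown increasing function, so that only ranks are available. We prove that a Gaussian error component of any positive size makes the measurement scales identifiable. For every graph and almost all coefficients, the copula determines each dependent variable up to an affine map. The graph may have cycles and any number of latent vertices, and the noise needs no moments. For minimal latent polytrees no coefficients are excluded, and a rank-based estimator recovers the whole polytree consistently. Examples show that neither the Gaussian component nor linearity can be dropped.

## 1 Introduction

Observational data reveal causal direction only under assumptions that go beyond conditional independence. The *Linear Non-Gaussian Acyclic Model* (LiNGAM) of Shimizu et al. [2006] obtains direction from linear equations with independent non-Gaussian noise. The same assumptions expose latent variables, because the observed distribution determines the mixing matrix even when there are more noise sources than measurements.

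Linearity, however, depends on the scale of measurement. A test score or a saturating sensor reports an increasing function of the quantity of interest, and this function is seldom known. The recorded variables need not satisfy any linear model. What remains is their copula, the population counterpart of the ranks.

The issue is visible in the study of *minimal latent polytrees*. Etesami et al. [2016] recover such a polytree from time series through a discrepancy built from directed information, which does not depend on the scales. Lee [2026] removes the need for time series by building a discrepancy from second and third cumulants, which do depend on them. Can one dispense with both time and known scales?

In general one cannot. The graphs $1\to2$, $1\leftarrow2$ and $1\leftarrow h\to2$ can have the same copula (Example 4.8). We show that this ambiguity disappears once the variables carry some Gaussian error before they are distorted. The recorded data then have the form

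$$
\big(g_1(X_1),\dots,g_p(X_p)\big),\qquad X=A\varepsilon+G,
$$

where $G$ is a nondegenerate Gaussian vector. The increasing functions $g_i$, the matrix $A$, its number of columns, the laws of the independent sources $\varepsilon_k$ and the covariance of $G$ are all unknown. Apart from one explicit nongeneric configuration, the copula determines the law of $X$ up to the origin and unit of each dependent coordinate. The result is not confined to polytrees.

**Related work.** With known scales, identifiability of the mixing matrix is classical [Kagan et al., 1973, Eriksson and Koivunen, 2004]. Adams et al. [2021] and Dai et al. [2026] determine what this matrix says about the graph. Cumulant methods are given by Tramontano et al. [2022], Schkoda et al. [2024] and Cai and Hara [2026].

Unknown scales lead to *post-nonlinear* mixtures. Their identifiability was studied by Taleb and Jutten [1999] and Achard and Jutten [2005] for square, noiseless mixing, and by Theis and Amari [2004] for overcomplete mixing of sparse sources. Zhang and Hyvärinen [2009] treat post-nonlinear causal models without latent variables, and Keropyan et al. [2023] estimate them from ranks. Conditional independence methods [Harris and Drton, 2013, Sepehr and Materassi, 2019] do not depend on scales, but cannot separate the three graphs above. We know of no earlier identifiability theorem for noisy overcomplete post-nonlinear mixtures with general sources.

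**Contributions.** We establish the following.

(C1) The copula of a smoothed linear model determines its scales, even among competitors that are not linear (Theorem 4.1).

(C2) The copula therefore determines the non-Gaussian part of the mixing matrix, and generically the equivalence class of the graph (Theorem 5.1 and Corollary 5.2).

(C3) Every minimal latent polytree is identified from ranks, with no genericity condition (Theorem 5.3), and can be estimated consistently (Theorem 5.4).

**Organisation.** Section 2 collects background and Section 3 defines the model. Section 4 proves the main theorem. Section 5 applies it to structure recovery, and Section 6 concludes.

## 2 Linear Non-Gaussian Structural Causal Models

### 2.1 Structural Equations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph with observed vertices $O=\{1,\dots,p\}$, where $p\ge2$. Let $\Lambda$ be supported on $\mathcal E$, with $I-\Lambda$ invertible. The linear structural equations with noise vector $\varepsilon$ have solution $(I-\Lambda)^{-\top}\varepsilon$. The rows of $(I-\Lambda)^{-\top}$ indexed by $O$ form the *mixing matrix* $A=(a_{ik})$.

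A *polytree* is a directed graph whose skeleton is a tree. It is a *minimal latent polytree* if each unobserved vertex has at least two children.

Constants count as Gaussian. A *non-Gaussian direction* of $(A,\varepsilon)$ is a line spanned by a nonzero column of $A$ whose source is not Gaussian.

**Theorem 2.1** (Kagan et al., 1973, Ch. 10). *Let $\varepsilon$ and $\varepsilon'$ each have independent entries. If $A\varepsilon$ and $A'\varepsilon'$ have the same law up to translation, then they have the same non-Gaussian directions.*

### 2.2 Cumulants and Copulas

A random variable $\xi$ has a *light right tail* if $\mathbb Ee^{\theta\xi}<\infty$ for all $\theta>0$. A light left tail is defined likewise, and $\xi$ is *light* if it has both. Its cumulant generating function $K(\theta)=\log\mathbb Ee^{\theta\xi}$ is then convex, and $K'$ is bounded exactly when $\xi$ is.

The *copula* of a vector with continuous marginal distribution functions $F_i$ is the law of $(F_i(X_i))_i$. Strictly increasing transformations of the coordinates leave it unchanged.

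A random vector is *smoothed* if it has the law of $S+\sigma Z$, where $\sigma>0$, $S$ is arbitrary, and $Z$ is standard Gaussian and independent of $S$. If two smoothed vectors $X$ and $Y$ have the same copula, then

$$
Y\overset d=\big(f_1(X_1),\dots,f_p(X_p)\big) \tag{2.1}
$$

for unique increasing homeomorphisms $f_i$ of $\mathbb R$.

### 2.3 Entire Functions

We use Picard's theorems and three further classical results. For (a) see Pólya [1926], and for (b) and (c) see Hayman [1989].

**Theorem 2.2.** *Let $R$ and $h$ be nonconstant entire functions.*

*(a) (Pólya) If $R\circ h$ has finite order and $h$ is not a polynomial, then $R$ has order zero.*

*(b) (Wiman) If $R$ has order less than $1/2$, then $\limsup_{r\to\infty}\min_{|z|=r}|R(z)|=\infty$.*

*(c) (Denjoy–Carleman–Ahlfors) If $R$ has distinct finite limits along two curves tending to infinity, then its order is at least $1$.*

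**Lemma 2.3.** *The distribution function $F$ of a smoothed variable extends to an entire function of order at most $2$. It is bounded on every horizontal strip and tends to $0$ and $1$ at the left and right ends of every horizontal line. It has no nonzero period.*

*Proof.* We have $F(z)=\mathbb E\,\Phi((z-S)/\sigma)$, where $\Phi$ is the standard normal distribution function. Integrating $\Phi'$ vertically gives $|\Phi(x+\mathrm iy)-\Phi(x)|\le|y|e^{(y^2-x^2)/2}$. The bounds follow, and the limits follow by dominated convergence. A real period contradicts these limits. A nonreal period would make $F$ bounded on $\mathbb C$, hence constant. □

## 3 Smoothed Latent–LiNGAM Model

**Definition 3.1** (Smoothed linear model). *A* smoothed linear model *is a vector $X=A\varepsilon+G$, where $\varepsilon$ has finitely many independent entries, $G\sim N(0,\Omega)$ is independent of $\varepsilon$, and $\Omega$ is positive definite. It is* regular *if no $\varepsilon_k$ has an atom and no $\varepsilon_k$ has a characteristic function that vanishes on an interval.*

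Regular sources include all atomless laws with an exponential moment on one side, such as the Gamma, uniform, Laplace and lognormal laws. They also include the Student and stable laws.

**Definition 3.2** (Smoothed LiNGAM). *A* smoothed LiNGAM *on $(\mathcal G,O)$ is a smoothed linear model in which $A$ is a mixing matrix of $\mathcal G$ and*

$$
\Omega=A\operatorname{diag}(\tau_v^2)A^\top+\operatorname{diag}(\sigma_i^2),\qquad \tau_v,\sigma_i\ge0.
$$

*The graph may contain cycles.*

Here $\tau_v^2$ is the variance of a Gaussian part of the structural noise at $v$, and $\sigma_i^2$ is the variance of a measurement error. In an acyclic graph, $\Omega$ is positive definite as soon as $\tau_i+\sigma_i>0$ for each observed $i$.

### 3.1 Key Properties of the Model

A source $k$ is *shared* by $i\ne j$ if $a_{ik}a_{jk}\ne0$. The *private part* of $X_i$ is the sum of the terms $a_{ik}\varepsilon_k$ over the sources that enter no other coordinate. If all sources shared by $i$ and $j$ are light, with cumulant generating functions $K_k$, we define the *drift*

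$$
d_{ij}(t)=\Omega_{ij}\,t+\sum_{k\text{ shared by }i,j}a_{ik}K_k'(a_{jk}t),\qquad t\in\mathbb R. \tag{3.1}
$$

A coordinate is *isolated* if it is independent of every other coordinate. Ranks say nothing about its scale. Our theorem leaves out only one other case.

**Definition 3.3** (Exceptional coordinate). *A non-isolated coordinate $i$ is* exceptional *if all of the following hold.*

*(E1) Neither tail of the private part of $X_i$ is light.*

*(E2) Every source that $i$ shares with another coordinate is light.*

*(E3) For every $j\neq i$ such that $X_i$ and $X_j$ are dependent, the drift $d_{ij}$ is bounded although at least one term of (3.1) is unbounded.*

**Proposition 3.4.** *A smoothed linear model has no exceptional coordinate in each of the following cases.*

*(i) Each private part has a light tail. This includes the case in which there are no private sources.*

*(ii) No source is light.*

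*(iii) The model is a smoothed LiNGAM on a polytree.*

*(iv) The model is a smoothed LiNGAM on any graph, with any fixed $\varepsilon,\tau,\sigma$, and $\Lambda$ lies outside a Lebesgue null set.*

*Proof.* (i) Condition (E1) fails.

(ii) Under (E2), coordinate $i$ shares no source. A dependent pair then has $\Omega_{ij}\ne0$, and $d_{ij}(t)=\Omega_{ij}t$ is unbounded.

(iii) The paths from a common ancestor $v$ to $i$ and $j$ both pass through their lowest common ancestor $u$. Thus $a_{iv}a_{jv}$ is a square times $a_{iu}a_{ju}$. All these products, and $\Omega_{ij}$, have the same weak sign. The terms of (3.1) are therefore monotone in the same direction, and their sum is bounded only if each term is.

(iv) Absorb the Gaussian part of variance $\tau_v^2$ into the source at $v$. This removes the first term of (3.1) without changing $d_{ij}$. If $i$ is exceptional, then $d_{ij}$ is bounded for some $j$ with which $i$ shares a light unbounded source $v$. Let $\mathcal N$ be the Borel set of $\Lambda$ for which this happens, with $i,j,v$ fixed.

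For $s>0$, let $\Lambda_s$ multiply the coefficients of the edges leaving $v$ by $s$ and of those entering $v$ by $1/s$. Up to the unit of the variable at $v$, this multiplies the source at $v$ by $s$. Its term in the drift becomes $s\,a_{iv}K_v'(s\,a_{jv}t)$, and the other terms are unchanged. Suppose that $K_v'(\theta)\to\infty$ as $\theta\to\infty$, the other case being symmetric. For $s_1<s_2$,

$$
s_2K_v'(s_2\theta)-s_1K_v'(s_1\theta)\ge(s_2-s_1)K_v'(s_1\theta)\to\infty .
$$

So $\Lambda_s\in\mathcal N$ for at most one $s$. Each map $\Lambda\mapsto\Lambda_s$ is linear and invertible, and Fubini's theorem shows that $\mathcal N$ is null. □

## 4 Rank–Based Identification of the Scales

**Theorem 4.1** (Scale identifiability). *Let $X$ be a regular smoothed linear model, and let $Y$ be any smoothed vector with the same copula. If coordinate $i$ of $X$ is neither isolated nor exceptional, then the function $f_i$ in (2.1) is affine.*

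The proof has two parts. A non-affine $f_i$ forces the conditional distribution functions of $X_i$ to factor through one entire function that is bounded on $\mathbb R$. Linearity then shows that such a factorisation implies (E1)–(E3).

### 4.1 A Common Factorisation

The next construction adapts the resolution of a function algebra by a Riemann surface [Royden, 1965]. See Eremenko and Rubel [1996] for related results on common factors of entire functions.

**Lemma 4.2.** *Let $(F_\alpha)$ and $(\tilde F_\alpha)$ be families of entire functions, with some $F_\alpha$ nonconstant. Suppose that $F_\alpha=\tilde F_\alpha\circ f$ on $\mathbb R$ for all $\alpha$, where $f$ is a homeomorphism of $\mathbb R$. Then there are entire functions $h,\tilde h,R_\alpha$ such that*

$$
F_\alpha=R_\alpha\circ h,\qquad \tilde F_\alpha=R_\alpha\circ\tilde h,\qquad h=\tilde h\circ f\ \text{ on }\mathbb R .
$$

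*Proof.* By the identity theorem, the two families satisfy the same polynomial relations. They therefore generate isomorphic fields over $\mathbb C$. We regard these as one field $\mathbb K$ of meromorphic functions on the disjoint union $\mathcal D$ of two planes. Write $z\sim z'$ if every $g\in\mathbb K$ takes the same value in $\mathbb C\cup\{\infty\}$ at both points. Each real $x$ in the first plane is equivalent to $f(x)$ in the second.

Fix $z\in\mathcal D$. The orders at $z$ of the nonzero elements of $\mathbb K$ form a group $e\mathbb Z$ with $e\ge1$. Choose $\pi\in\mathbb K$ of order $e$, and a coordinate $u$ on a disc around $z$ in which $\pi=u^e$. Subtracting multiples of powers of $\pi$ from $g\in\mathbb K$, one at a time, shows that the Laurent series of $g$ contains only powers of $u^e$. Hence $g=\hat g\circ\pi$ on the disc, with $\hat g$ meromorphic. Two points of the disc are equivalent exactly when $\pi$ agrees at them.

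Now let $z'\sim z$. The orders of two functions are compared by checking whether their quotient is finite, so $\pi$ also has least positive order at $z'$. The Laurent coefficients of $\hat g$ are values at $z$ of elements of $\mathbb K$. Thus $g=\hat g\circ\pi$ also holds near $z'$, on a disc that does not depend on $g$.

It follows that the quotient map $q:\mathcal D\to\mathcal S=\mathcal D/{\sim}$ is open, and that the functions $\pi$ are charts on $\mathcal S$ with holomorphic transition maps. The space $\mathcal S$ is Hausdorff because $\mathbb K$ separates its points. It is connected because the images of the two planes meet. So $\mathcal S$ is a Riemann surface, and each pair $(F_\alpha,\tilde F_\alpha)$ descends to a holomorphic function on it.

The universal cover of $\mathcal S$ is not the disc, since $q$ is nonconstant on $\mathbb C$. It is not the sphere, since $\mathcal S$ carries a nonconstant holomorphic function. By uniformisation it is $\mathbb C$. Lift $q$ on the two planes to $h$ and $\tilde h$, with $h(0)=\tilde h(f(0))$. Uniqueness of path lifting gives $h=\tilde h\circ f$ on $\mathbb R$. Take $R_\alpha$ to be the pullback to the cover of the descended function. □

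**Lemma 4.3.** *Let $F=R\circ h$ be the distribution function of a smoothed variable, with $R$ and $h$ entire. Then $h$ is affine or $h(\mathbb R)$ is bounded.*

*Proof.* If $h$ is not a polynomial, then $R$ has order zero by Theorem 2.2(a). By (b), all connected components of $\{|R|\le1\}$ are bounded. One of them contains $h(\mathbb R)$.

If $h$ is a polynomial of degree $d$, then $R$ has order at most $2/d$. It tends to $0$ and $1$ along the two ends of $h(\mathbb R)$, so (c) gives $d\le2$. If $d=2$, then $F(z)=F(c-z)$ for some $c\in\mathbb C$, which contradicts the limits in Lemma 2.3. □

**Standing assumption.** From here to the end of the proof of Theorem 4.1, $X$ and $Y$ are as in the theorem, $i$ is not isolated, and $f_i$ is not affine.

For $j\ne i$ and $t\in\mathbb R$, put

$$
F_{j,t}(x)=\mathbb E\big[1_{\{X_i\le x\}}e^{\mathrm itX_j}\big],\qquad
\tilde F_{j,t}(y)=\mathbb E\big[1_{\{Y_i\le y\}}e^{\mathrm itf_j^{-1}(Y_j)}\big].
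$$

Integrating out the Gaussian error in coordinate $i$ shows that these functions are entire. By (2.1), $F_{j,t}=\tilde F_{j,t}\circ f_i$ on $\mathbb R$.

Apply Lemma 4.2. The functions $h$ and $\tilde h$ are not both affine, and $h(\mathbb R)=\tilde h(\mathbb R)$. Lemma 4.3, applied at $t=0$, shows that this set is bounded. Thus $h$ is transcendental, and every $F_{j,t}$ belongs to

$$
\mathcal H=\{R\circ h: R\text{ entire}\}.
$$

Moreover, $h(x)$ has finite limits $w_\pm$ as $x\to\pm\infty$. Indeed, each of its two cluster sets is connected and lies in a fibre of the nonconstant function $R_{j,0}$.

### 4.2 Conditional Laws

Fix $j\ne i$. Since $\Omega$ is positive definite, we can write $(G_i,G_j)=(\alpha G_0+G',\beta G_0+G'')$. Here $G_0,G',G''$ are independent nondegenerate centred Gaussians, $G_0$ is standard, and $\alpha\beta=\Omega_{ij}$. We take $\alpha=\beta=0$ if $\Omega_{ij}=0$, and otherwise count $G_0$ as a shared source. Then

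$$
X_i=U+N,\qquad X_j=V+N',\qquad U=\sum_{k=1}^mH_k,\qquad V=\sum_{k=1}^mr_kH_k, \tag{4.1}
$$

where $H_1,\dots,H_m,N,N'$ are independent, all $r_k$ are nonzero, and $N$ is smoothed. The $H_k$ are the shared sources, scaled as they enter $X_i$. When they are light,

$$
d_{ij}(t)=\mathbb E[Ue^{tV}]\big/\mathbb E[e^{tV}].
$$

Let $B$ be the distribution function of $N$. For a function $\psi$ with $\mathbb E|\psi(V)|<\infty$, define the entire function

$$
F_\psi(z)=\mathbb E[B(z-U)\,\psi(V)].
$$

For real $x$ it equals $\mathbb E[1_{\{X_i\le x\}}\psi(V)]$.

**Lemma 4.4.** *The space $\mathcal H$ is closed under locally uniform convergence. Each $F_\psi$ has the form $R_\psi\circ h$, and for every compact $L\subset\mathbb C$,*

$$
\sup_L|R_\psi|\le C_L\,\mathbb E|\psi(V)|. \tag{4.2}
$$

*There is a function $\omega(M)$, tending to $0$ as $M\to\infty$, such that*

$$
\mathbb P(|U|>M\mid V)\le\omega(M)\quad\text{almost surely}. \tag{4.3}
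$$

*Proof.* The function $h$ omits at most one value, so $L$ is surrounded by a circle contained in $h(\mathbb C)$. Since $h$ is open, this circle lies in $h(L')$ for some compact $L'$. The maximum principle gives $\sup_L|R|\le\sup_{L'}|R\circ h|$ for every entire $R$. Hence $\mathcal H$ is closed.

The function $B$ is bounded on horizontal strips, so $\sup_{L'}|F_\psi|\le C\,\mathbb E|\psi(V)|$. For $\psi(v)=e^{\mathrm itv}$ we have $F_{j,t}=\mathbb E[e^{\mathrm itN'}]\,F_\psi$. By regularity, the first factor is nonzero for a dense set of $t$. By continuity, $F_\psi\in\mathcal H$ for all these exponentials. They span a dense subspace of $L^1$ of the law of $V$. So every $F_\psi$ lies in $\mathcal H$, and (4.2) follows.

Take $\psi=1_E/\mathbb P(V\in E)$. Then $F_\psi$ is the distribution function of $X_i$ given $V\in E$. By (4.2) and Cauchy's estimate,

$$
1-F_\psi(x)\le C|h(x)-w_+|,\qquad F_\psi(x)\le C|h(x)-w_-|,
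$$

with $C$ independent of $E$. These conditional laws of $X_i$ are therefore uniformly tight. The conditioning does not change the law of $N$, so the conditional laws of $U=X_i-N$ are uniformly tight too. This is (4.3). □

The next lemma uses a self-improving tail inequality, in the spirit of Fernique [1970].

**Lemma 4.5.** *All $H_k$ are light, and $d_{ij}$ is bounded.*

*Proof.* Assume $m\ge1$, and put $W_k=r_kH_k$ and $c_k=1/r_k$. Then $V=\sum W_k$ and $U=\sum c_kW_k$. Call a constant *uniform* if it depends only on $\omega$ and the $c_k$. We claim that (4.3) gives uniform $\delta>0$ and $C$ with

$$
\mathbb Ee^{\delta|V|}<\infty,\qquad \mathbb E|U|\le C. \tag{4.4}
$$

This suffices. If $\mathbb Ee^{tV}<\infty$, reweighting the probability measure by $e^{tV}$ preserves both the independence of the $W_k$ and (4.3). The claim then gives $\mathbb Ee^{(t\pm\delta)V}<\infty$. By iteration $V$ is light, and hence so is each of its independent summands. The second part of (4.4), applied under each reweighting, gives $|d_{ij}(t)|\le C$.

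To prove the claim, centre each $W_k$ at a median. The symmetrisation inequalities give $\mathbb P(|W_k|>x)\le8\,\omega(|c_k|x/2)$. The old and the new $U$ both satisfy uniform tail bounds, so they differ by a uniformly bounded constant. After enlarging $\omega$, we may assume both (4.3) and $\mathbb P(|W_k|>M)\le\omega(M)$.

Fix $M$ with $(m+1)\omega(M)\le1/2$, and let

$$
\mathcal A=\{|U|\le M\text{ and }W_k\ge-M\text{ for all }k\}.
$$

Let $\psi\ge0$ be bounded and nondecreasing. Given the other summands, $\psi(V)$ is nondecreasing in $W_k$. Chebyshev's association inequality gives $\mathbb E[\psi(V);W_k<-M]\le\omega(M)\,\mathbb E\psi(V)$. Together with (4.3), this yields

$$
\mathbb E\psi(V)\le2\,\mathbb E[\psi(V);\mathcal A]. \tag{4.5}
$$

On $\mathcal A\cap\{V>x_0\}$, the largest summand $W_k$ exceeds $x_0/m$ and satisfies

$$
|c_k|W_k\le M+\max_l|c_l|\,(V-W_k+2mM).
$$

So there is a uniform $\kappa\in(0,1)$ such that, for large $x_0$, both $W_k$ and $V-W_k$ exceed $\kappa x_0$ on this event. Put $\eta=1/(1000m)$. Choose such an $x_0$, uniform and at least $mM$, with $\mathbb P(V>\kappa x_0-mM)\le\eta$.

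For $\ell>0$ and $0\le s\le1/x_0$, set

$$
e_s(v)=e^{s\min(v,\ell)},\qquad J(s)=\mathbb E[e_s(V);V>x_0].
$$

Let $S$ be $W_k$ or $V-W_k$. The event $\{V-S\ge-mM\}$ is independent of $S$ and has probability at least $1/2$. On this event $e_s(S)\le3e_s(V)$. Hence

$$
\mathbb E[e_s(S);S>\kappa x_0]\le6\,\mathbb E[e_s(V);V>\kappa x_0-mM]\le6\,(J(s)+3\eta).
$$

For $a,b\ge0$ we have $e_s(a+b)\le e_s(a)e_s(b)$. By (4.5) and the independence of $W_k$ and $V-W_k$,

$$
J(s)\le72m\,(J(s)+3\eta)^2 .
$$

This inequality rules out the value $J(s)=2\eta$. As $J$ is continuous and $J(0)\le\eta$, we obtain $J(1/x_0)<2\eta$.

Letting $\ell\to\infty$ gives $\mathbb Ee^{V/x_0}\le3$. The same argument applies to $-V$, with $x_0$ chosen for both signs. Comparing $W_k$ with $V$ as above gives $\mathbb Ee^{\pm W_k/x_0}\le18$. This proves (4.4). □

### 4.3 A Darmois–Skitovich Argument in the Tail

**Lemma 4.6.** *Neither tail of $X_i$ is light.*

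*Proof.* Choose $j$ such that $X_i$ and $X_j$ are dependent. Suppose that the right tail of $X_i$ is light. The case of the left tail follows by reflection.

*Step 1: expansion of the tail.* By Lemma 4.5 we may take $\psi(v)=e^{tv}$ for any $t\in\mathbb C$. By (4.2), the corresponding function $R_t(w)$ is entire in $(t,w)$. Put $\zeta(x)=h(x)-w_+$. Then

$$
T_t(x):=\mathbb E[1_{\{X_i>x\}}e^{tV}]=R_t(w_+)-R_t(h(x))=\sum_{n\ge1}c_n(t)\zeta(x)^n,
$$

with entire coefficients $c_n$. Write $T=T_0$, which is positive everywhere. Let $n_0$ be the least index with $c_{n_0}(0)\ne0$. For imaginary $t$ we have $|T_t|\le T$, so $c_n\equiv0$ for $n<n_0$. Put $L(t)=c_{n_0}(t)/c_{n_0}(0)$.

If $T_t=L(t)T$ for all $t$, then $X_i$ is independent of $V$, and hence of $X_j$. So there is a least $n_1>n_0$ for which the coefficient of $\zeta^{n_1}$ in $T_t-L(t)T$ is not identically zero in $t$.

The $n_0$th power of the continuous function $\zeta/T^{1/n_0}$ has a nonzero limit as $x\to\infty$, so the function itself does too. With $\gamma=n_1/n_0-1>0$, we obtain

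$$
T_t(x)=L(t)\,T(x)+\big(b(t)+o(1)\big)\,T(x)^{1+\gamma}\qquad(x\to\infty). \tag{4.6}
$$

Here $L(0)=1$, and $b$ is entire with $b(0)=0$ and $b\not\equiv0$.

*Step 2: passage to cumulants.* For $\theta>0$, let

$$
M(\theta)=\mathbb Ee^{\theta X_i},\qquad
\varrho(\theta)=\frac1{M(\theta)}\int_{\mathbb R}\theta e^{\theta x}T(x)^{1+\gamma}\,dx>0 .
$$

Integrate (4.6) against $\theta e^{\theta x}\,dx$. Any fixed half-line $x\le x_0$ contributes $O(e^{\theta x_0})$. This is negligible, because $M(\theta)\varrho(\theta)\ge T(x_1)^{1+\gamma}e^{\theta x_1}$ for every $x_1$. In the rest of this proof, $K_k$ is the cumulant generating function of $H_k$. For fixed real $t$, as $\theta\to\infty$,

$$
\exp\sum_k\big(K_k(\theta+r_kt)-K_k(\theta)\big)
=\frac{\mathbb Ee^{\theta X_i+tV}}{M(\theta)}
=L(t)+\big(b(t)+o(1)\big)\varrho(\theta). \tag{4.7}
$$

Put $\theta'=\theta/(1+\gamma)$. The bound $T(x)\le M(\theta')e^{-\theta'x}$ gives $\varrho(\theta)\le(1+\gamma)M(\theta')^{1+\gamma}/M(\theta)$. The function $\log M(\theta)-\Omega_{ii}\theta^2/2$ is convex and vanishes at $0$. Therefore

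$$
\varrho(\theta)\le(1+\gamma)\exp\Big(-\frac{\gamma\,\Omega_{ii}}{2(1+\gamma)}\,\theta^2\Big). \tag{4.8}
$$

*Step 3: finite differences.* Let $t$ range over an open interval around $0$ on which $L>0$. Taking logarithms in (4.7) gives

$$
P(\theta,t):=\sum_kK_k(\theta+r_kt)-\sum_kK_k(\theta)-\log L(t)=\big(\beta(t)+o(1)\big)\varrho(\theta),
$$

where $\beta=b/L$ is not constant. Let $\Delta_u$ be the difference operator with step $u\in\mathbb R^2$. As in the classical proof of the Darmois–Skitovich theorem, $P$ is annihilated by

$$
\Delta_{(\delta,0)}\,\Delta_{(0,\delta)}\prod_{k=1}^m\Delta_{(r_k\delta,-\delta)} .
$$

For $\delta>0$, expand this operator into $2^{m+2}$ signed evaluations. Exactly two have the smallest first argument. They use the steps with $r_k<0$, with or without the step $(0,\delta)$, and they have opposite signs. Every other first argument is larger by at least $\delta_1=\delta\min(1,|r_1|,\dots,|r_m|)$.

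Choose $t_1$ in the interval with $\beta'(t_1)\ne0$. Fix $\delta$ so small that $\beta(t_1+\delta)\ne\beta(t_1)$ and that $t_1\pm(m+1)\delta$ lie in the interval. Place the two distinguished evaluations at $(\theta,t_1)$ and $(\theta,t_1+\delta)$. Their sum is a nonzero constant times $(1+o(1))\varrho(\theta)$, and the other terms must cancel it.

Consequently there is $c>0$ such that every large $\theta$ has some $\theta^+\ge\theta+\delta_1$ with $\varrho(\theta^+)\ge c\,\varrho(\theta)$. Iteration gives points $\theta_n\ge\theta_0+n\delta_1$ with $\varrho(\theta_n)\ge c^n\varrho(\theta_0)$. This contradicts (4.8). □

### 4.4 Bounded Shared Sources

**Lemma 4.7.** *If $X_i$ and $X_j$ are dependent, then some $H_k$ in (4.1) is unbounded.*

*Proof.* Dependence gives $m\ge1$. Suppose that all $H_k$ are bounded. Let $v^*$ be the essential supremum of $V$, and let $u^*$ be the value of $U$ when each $r_kH_k$ equals its essential supremum. Write $Q(z)=B(z-u^*)$ and $D=u^*-U$.

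*Step 1: derivatives of $Q$ in $\mathcal H$.* Given $V>v^*-\delta$, we have $|D|\le C\delta$. Also $D\ne0$ almost surely, because $U$ has no atoms. Let $\mu_n$ be the conditional moments of $D$. By Lemma 4.4, $\mathcal H$ contains

$$
\mathbb E[Q(z+D)\mid V>v^*-\delta]=\sum_{n\ge0}\frac{\mu_n}{n!}\,Q^{(n)}(z).
$$

Locally uniformly in $z$, the terms with $n>2$ sum to $O(\delta\mu_2)$, and those with $n>4$ sum to $O(\delta\mu_4)$.

Letting $\delta\to0$ shows that $Q\in\mathcal H$, say $Q=R\circ h$. Next subtract $Q$, divide by $|\mu_1|+\mu_2$, and pass to a subsequence. We find that $Q'\in\mathcal H$, or that $Q''+aQ'\in\mathcal H$ for some real $a$.

In the second case, subtract $Q+\tfrac12\mu_2(Q''+aQ')$ from the series and divide by $|\mu_1-\tfrac12a\mu_2|+|\mu_3|+\mu_4$. A further limit gives

$$
b_1Q'+b_3Q'''+b_4Q''''\in\mathcal H,\qquad(b_1,b_3,b_4)\ne0. \tag{4.9}
$$

*Step 2: an algebraic equation for $Q'$.* Let $\mathcal M$ be the field of functions $S\circ h$ with $S$ meromorphic on $\mathbb C$. It is closed under the operation $\partial g=g'/Q'$, since $\partial(S\circ h)=(S'/R')\circ h$. We claim that in both cases $Q''+aQ'\in\mathcal M$ for some $a$, and that $Q'$ is algebraic of degree at most $2$ over $\mathcal M$.

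In the first case $Q'\in\mathcal M$ and $Q''=(\partial Q')Q'\in\mathcal M$, so the claim holds with $a=0$.

In the second case put $g=Q''+aQ'$. The function $\partial g$ is not constant. Otherwise the probability density $Q'$ would solve a homogeneous linear differential equation with constant coefficients, and no nonzero solution of such an equation is integrable on $\mathbb R$. Differentiating $Q''=g-aQ'$ twice and substituting in (4.9) gives

$$
b_4(\partial^2g)\,(Q')^2+\big[b_1+b_3(\partial g+a^2)-b_4(2a\,\partial g+a^3)\big]Q'\in\mathcal M .
$$

If $b_4\ne0$, the first coefficient is a nonzero element of $\mathcal M$. If $b_4=0$, the second one is. This proves the claim.

*Step 3: periodicity.* By Picard's theorem, all values but at most one have infinitely many preimages under $h$. Choose such a value $w$ outside the countably many zeros and poles of $R'$ and of the nonzero coefficient functions above. On $h^{-1}(w)$, the derivative $h'=Q'/R'(h)$ takes at most two values. So there are $z_1\ne z_2$ in this fibre with $h'(z_1)=h'(z_2)$.

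Writing $Q''+aQ'=S\circ h$, we have the autonomous equation

$$
R'(h)\,h''+R''(h)\,(h')^2+aR'(h)\,h'=S(h),
$$

which is nonsingular at $h=w$. Uniqueness of solutions shows that $h$ has period $z_2-z_1$. Then so does $Q$, contrary to Lemma 2.3. □

*Proof of Theorem 4.1.* Suppose that $i$ is not isolated and $f_i$ is not affine. Lemma 4.5, applied to every $j$, gives (E2) and the boundedness of all drifts $d_{ij}$. Lemma 4.7 supplies the unbounded term required in (E3). Finally, by (E2), a light tail of the private part would give $X_i$ a light tail, so Lemma 4.6 gives (E1). Hence $i$ is exceptional. □

### 4.5 Examples: The Role of the Assumptions

**Example 4.8** (The Gaussian component is needed). Let $E_0,E_1,E_2$ be independent standard exponential variables, and put $X_l=\log E_l-\log E_0$ for $l=1,2$. This is a LiNGAM on $1\leftarrow h\to2$. For $f(x)=\log(1+e^x)$,

$$
X_2=f(X_1)+\log\frac{E_2}{E_0+E_1}.
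$$

The two summands are independent, because $E_1/E_0$ is independent of $E_0+E_1$. Thus $(f(X_1),X_2)$ is a LiNGAM on $1\to2$. By symmetry, $(X_1,f(X_2))$ is a LiNGAM on $1\leftarrow2$.

The three minimal latent polytrees have the same copula, and all sources are regular and non-Gaussian. Reversals of this kind occur among the exceptions of Zhang and Hyvärinen [2009].

**Example 4.9** (Linearity is needed). Take four independent copies $\xi_{11},\xi_{12},\xi_{21},\xi_{22}$ of any smoothed variable $S+Z$. According to one fair coin, let $Y_l=\max(\xi_{l1},\xi_{l2})$ for both $l$, or $Y_l=\min(\xi_{l1},\xi_{l2})$ for both $l$.

The vector $Y$ is smoothed, because the average of two independent standard Gaussians is independent of their difference. Its coordinates are dependent and each has the law of $S+Z$. Its copula does not depend on the law of $S$. So the copula of a general smoothed vector does not determine its scales.

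## 5 Recovery of Latent Structure

### 5.1 Theoretical Foundation

**Theorem 5.1** (Mixing matrix). *Let $X=A\varepsilon+G$ be a regular smoothed linear model with no isolated or exceptional coordinate. Let $Y=A'\varepsilon'+G'$ be any smoothed linear model with the same copula. Then $Y\overset d=DX+c$ for a positive diagonal matrix $D$ and a vector $c$. Moreover, $(A',\varepsilon')$ and $(DA,\varepsilon)$ have the same non-Gaussian directions.*

*Proof.* The first statement is Theorem 4.1. For the second, write $G$ and $G'$ as mixtures of further Gaussian sources and apply Theorem 2.1. □

Every feature of the model that is determined by the law of $X$ and does not depend on origins or units is therefore determined by the copula. One such feature is the cumulant discrepancy of Lee [2026], whenever the cumulants of $X$ exist. Its defining ratio $\mathcal C^{(3)}_{i,j,j}\Sigma_{i,i}/(\mathcal C^{(3)}_{i,i,j}\Sigma_{i,j})$ is unchanged when coordinates are shifted or rescaled.

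Dai et al. [2026] call two graphs *distributionally equivalent* if they generate the same set of observed linear non-Gaussian laws. A graph is *irreducible* if no graph with fewer vertices is equivalent to it. They prove that two irreducible graphs are equivalent exactly when, after a permutation of columns, all submatrices of their mixing matrices have equal generic ranks.

**Corollary 5.2** (Equivalence class). *Let $X$ and $Y$ in Theorem 5.1 be smoothed LiNGAMs on irreducible graphs, with non-Gaussian sources. Suppose that each mixing matrix has pairwise linearly independent columns and that all its submatrices have generic rank. Then the two graphs are distributionally equivalent.*

*Proof.* By Theorem 5.1, $A'$ arises from $A$ by scaling rows and by scaling and permuting columns. The scalings preserve the ranks of all submatrices. □

**Theorem 5.3** (Polytree identifiability). *Let $X$ and $Y$ be smoothed LiNGAMs on minimal latent polytrees, with nonzero edge coefficients and non-Gaussian sources, and let $X$ be regular. If their copulas agree, then the two directed polytrees agree up to the names of the latent vertices.*

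*Proof.* Every sink is observed, so every vertex has an observed descendant, counting itself. An observed vertex with a child shares its own source with another observed vertex. By minimality, an observed vertex with a parent shares that parent's source with another observed vertex. The Darmois–Skitovich theorem then shows that no coordinate is isolated. None is exceptional, by Proposition 3.4(iii).

By Theorem 5.1, the two mixing matrices have the same family of column supports. The support $S_v$ of column $v$ is the set of observed descendants of $v$.

We claim that $S_v\subseteq S_u$ exactly when $u=v$ or $u$ is an ancestor of $v$. One direction is clear. The other is immediate if $v$ is observed. If $v$ is latent, then $S_v$ meets two components of the tree with $v$ removed. A vertex $u\neq v$ can have directed paths into both only if one of these paths passes through $v$.

The vertices thus correspond bijectively to the supports, and the edges to the covering relations under inclusion. The observed vertex $i$ corresponds to the smallest support containing $i$. □

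### 5.2 Structure Recovery Algorithm

For a minimal latent polytree $\mathcal T$ and an integer $M\ge1$, consider the smoothed LiNGAMs on $\mathcal T$ that satisfy the following bounds:

- Every edge coefficient has absolute value in $[1/M,M]$.
- All $\tau_v$ and $\sigma_i$ are at most $M$, and $\Omega\succeq I/M$.
- Every source has $\mathbb E|\varepsilon_v|\le M$ and Lévy distance at least $1/M$ from all Gaussian laws.

Let $\mathcal K(\mathcal T,M)$ be the set of their copulas, viewed as distribution functions on $[0,1]^p$. Fix an enumeration of all pairs $(\mathcal T,M)$.

**Algorithm 1** RankPolytree

**Require:** The coordinatewise ranks of $n$ independent observations.

**Ensure:** A minimal latent polytree.

1. Form the empirical copula $C_n$.
2. Among the first $n$ pairs, find the earliest for which $\mathcal K(\mathcal T,M)$ contains a copula $C$ with $\|C-C_n\|_\infty\le n^{-1/4}$.
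3. Return its polytree, or an arbitrary polytree if there is no such pair.

**Theorem 5.4** (Consistency). *Let $X$ be as in Theorem 5.3, with integrable sources. Suppose that the observations are independent copies of $(g_1(X_1),\dots,g_p(X_p))$, for arbitrary strictly increasing $g_i$. Then, almost surely, Algorithm 1 returns the true polytree for all large $n$.*

*Proof.* The parameters defining $\mathcal K(\mathcal T,M)$ form a compact set, with the weak topology on the source laws. Weak convergence to a law with continuous margins implies uniform convergence of the copulas. So each $\mathcal K(\mathcal T,M)$ is compact in the uniform norm.

The true copula $C_0$ belongs to one of these sets. Almost surely $\|C_n-C_0\|_\infty=o(n^{-1/4})$ [Deheuvels, 1979], so this set eventually passes the test. By Theorem 5.3, each of the finitely many earlier sets with a wrong polytree omits $C_0$. By compactness it is at positive distance from $C_0$, so it eventually fails the test. □

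### 5.3 Limitations and Future Directions

The Gaussian component is assumed in both the true and the competing model, and it must enter before the distortion. We do not know whether an exceptional coordinate can actually have an unidentifiable scale, since Definition 3.3 only marks where our proof stops. Algorithm 1 establishes consistency, but it searches an infinite-dimensional class and comes with no rate. Efficient estimators and sample complexity bounds remain open.

## 6 Conclusion

Linear non-Gaussian methods for latent structure are usually applied on the assumption that the recorded scale is the one on which the equations are linear. We have shown that this scale is itself identifiable once the variables contain Gaussian error. For every graph and almost all coefficients, the copula of the dependent variables carries all the information in their law except origins and units. For minimal latent polytrees, ranks alone determine the latent vertices and every directed edge.
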